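# Achievable Fairness Without Uniform Convergence: All Group Trade-offs from Any Proper Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit needs guarantees that cover every trade-off between groups at once, because the trade-off is chosen after the data have been seen. Existing guarantees of this kind for general model classes rest on uniform convergence, which many learnable problems lack. We show that proper learnability suffices.

Consider any loss in $[0,1]$ and any model class with a proper, possibly randomized, learner whose expected excess risk from $m$ examples is at most $\sqrt{d/m}$ on every distribution. Take $k$ overlapping groups, each of probability at least $\pi$. Then

$$\widetilde O\!\left(\frac{d+\log k+\sqrt{d\log k/\pi}}{\pi\varepsilon^2}\right)$$

examples yield an $\varepsilon$-optimal randomized model for every weighting of the group risks simultaneously. The same examples give two-sided confidence intervals for the optimal accuracy-fairness trade-off of randomized models, with no calibration set and no unknown suboptimality term. For fixed $\pi$, the costs of the model class and of the groups therefore add. When $\pi\le1/8$, $k\ge2/\pi$ and $\varepsilon$ is small, all three terms are necessary in the worst case, up to logarithms.

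## 1 Introduction

How much fairness can be had at a given accuracy depends on the data. Taufiq, Ton and Liu [1] therefore proposed judging a model against confidence intervals (CIs) on the best trade-off available in its class. They build these from a loss-conditional model [2], whose trade-off parameter is set at inference time.

To see what this freedom may cost, consider two audits of the same lender. Audit A fixes one weighting of the groups in advance. It is an ordinary learning problem, and any good training algorithm solves it. Audit B inspects the data first, and then picks any weighting of thousands of intersecting groups. A training algorithm that succeeds with high probability for each weighting may fail on the one that Audit B picks. This leads to our question:

> *If one model can be learned, how much more data is needed to learn and certify every trade-off?*

When empirical risks converge uniformly over the model class, little more is needed [3, 5]. However, learning does not require uniform convergence [8]. Stochastic gradient descent learns convex Lipschitz losses at a rate independent of the dimension, while uniform convergence can require a sample proportional to the dimension [9]. For such problems, the standard union bound over a net of weightings multiplies the sample size by about the number of groups.

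Certification raises a second difficulty. The lower CIs of [1] contain the unknown gap between the trained model and the optimum. That paper bounds the gap for exact empirical minimizers, under a Rademacher condition and a Lipschitz condition, and asks for bounds under weaker conditions. We assume only that the class has a distribution-free proper learner with a known rate.

We make three contributions.

- **All trade-offs from one learner.** We turn any such learner into one that is near-optimal for all weightings simultaneously (Theorem 1). For groups of probability bounded below, their number enters additively and logarithmically. No convexity, smoothness or uniform convergence is needed.
- **Two-sided intervals.** The training losses of the resulting models give CIs for the optimal trade-off of randomized models. They hold for all accuracy levels and all monotone Lipschitz fairness measures at once (Corollary 3).
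- **The cost of small groups.** Small groups create an interaction between the complexity of the learner and that of the groups. For many groups and small $\varepsilon$, we determine its worst-case size up to logarithms (Theorem 4).

## 2 Preliminaries

**Notation.** We observe $n$ independent examples from a distribution $P$ on $\mathcal Z$, with empirical distribution $\hat P$. We take $\mathcal Z$ countable to avoid measurability issues, and no bound depends on its size. We write $\mu g=\mathbb E_{Z\sim\mu}\,g(Z)$.

A class $\mathcal H$ comes with a loss $\ell(h,z)\in[0,1]$. A *randomized model* is a distribution on $\mathcal H$. We identify it with its expected loss $f:\mathcal Z\to[0,1]$, and write $\mathcal F$ for the convex set of these functions.

The groups $G_1,\dots,G_k\subseteq\mathcal Z$ are known, may overlap, and satisfy $P(G_i)\ge\pi$ for a known $\pi>0$. Put

$$v=\log(k+1),\qquad F_i(f)=\mathbb E[f(Z)\mid Z\in G_i],\qquad F=(F_1,\dots,F_k).$$

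We call $1-F_1$ the accuracy. A *fairness measure* is a coordinatewise nondecreasing function $\Phi:\mathbb R^k\to\mathbb R$ with $\Phi(c+t\mathbf 1)\le\Phi(c)+2t$ for all $t\ge0$. Here are two examples.

**Worst-group risk.** Take $G_1=\mathcal Z$ and $\Phi(c)=\max_i c_i$.

**Demographic parity.** Attach an independent uniform tag $T\in\{*,0,1\}$ to each example $(X,A,Y)$, with $A$ and $Y$ binary. Charge $\mathbf 1\{h(X)\ne Y\}$ if $T=*$, and $\mathbf 1\{h(X)\ne T\}$ otherwise. Let $G_1=\{T=*\}$ and $G_{a,t}=\{A=a,T=t\}$. The parity violation is then

$$\max\{F_{1,0}+F_{0,1},\ F_{1,1}+F_{0,0}\}-1.$$

Intersecting the groups $G_{a,t}$ with $\{Y=1\}$ gives equalized opportunity.

### 2.1 Problem setup

The optimal trade-off over randomized models is

$$\tau^*(\psi)=\inf\{\Phi(F(f)):f\in\mathcal F,\ 1-F_1(f)\ge\psi\},$$

with $\inf\emptyset=\infty$. For $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^k$, define

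$$F_\lambda=\sum_i\lambda_iF_i,\qquad V(\lambda)=\inf_{f\in\mathcal F}F_\lambda(f),\qquad \Delta_\lambda(f)=F_\lambda(f)-V(\lambda).$$

Thus $\Delta_\lambda$ measures the gap to the optimal trade-off in the direction $\lambda$.

**Assumption 1 (Proper learner).** There are a known $d\ge1$ and a map $\mathcal A$ from finite samples to $\mathcal F$ such that, for every distribution $\mu$ on $\mathcal Z$ and every $1\le m\le n$,

$$\mathbb E_{S\sim\mu^m}\,[\mu\,\mathcal A(S)]\le\inf_{f\in\mathcal F}\mu f+\sqrt{d/m}.$$

Slower rates are included. A rate $Cm^{-\gamma}$ with $C\ge1$ and $\gamma\le1/2$ corresponds to $d=C^2n^{1-2\gamma}$.

**High-level road map.**

1. We train by randomly thinning the data, and bound $\Delta_\lambda$ for all $\lambda$ at once.
2. We convert the resulting training losses into CIs for $\tau^*$.

All proofs are in Appendix A.

## 3 Methodology

### 3.1 Step 1: Learning every trade-off

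Set $\theta=\min\{1/12,\sqrt{d\pi/v}\}$. Given $\lambda\in\Lambda$, proceed as follows.

1. Draw $\lfloor\theta n\rfloor$ training examples uniformly with replacement.
2. Keep each drawn example $z$ independently with probability $\sum_i\lambda_i\,\pi\mathbf 1_{G_i}(z)/(4\hat P(G_i))$.
3. Run $\mathcal A$ on the examples kept.

Let $\hat f_\lambda\in\mathcal F$ be the randomized model so obtained, including the randomness of the first two steps. Let

$$\hat V(\lambda)=\sum_i\lambda_i\,\hat P(\hat f_\lambda\mid G_i)$$

be its training loss. If some $\hat P(G_i)<\pi/2$, output any model and set $\hat V=0$.

**Theorem 1.** *Under Assumption 1, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\Delta_\lambda(\hat f_\lambda)\le\varepsilon\quad\text{and}\quad|\hat V(\lambda)-V(\lambda)|\le\varepsilon\qquad\text{for all }\lambda\in\Lambda,\tag{1}$$

*where $C$ is a universal constant and*

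$$\varepsilon=C\log(2n)\sqrt{\frac{d+v+\sqrt{dv/\pi}+\log(1/\alpha)}{\pi n}}.$$

The proof uses the learner to simplify any model that would violate the theorem. Suppose a near-optimal model looks much better on the sample than on the population. Then, conditionally on that model, the sample is tilted in its favor. We exaggerate this tilt. On the exaggerated distribution the model's advantage is large, so $\mathcal A$ nearly matches it from a small sample.

The replacement has almost the same discrepancy as the original, but carries less information about the data. Its dependence on $\lambda$ is also cheap, since $M$ keep-or-discard decisions reveal only $O(\sqrt{Mv})$ nats about $\lambda$. After logarithmically many replacements, too little information remains to support a large discrepancy. These replacements occur only in the analysis.

Since $k$ enters through its logarithm, infinite families of groups are also covered.

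**Corollary 2.** *Let Assumption 1 hold. Suppose the groups form a family of VC dimension $D\ge1$, each with probability at least $\pi$. Then $2n$ examples give the conclusion of Theorem 1 for all finitely supported weightings, with $v$ replaced by $D\log(2n)$.*

### 3.2 Step 2: Constructing confidence intervals

Define the estimated trade-off

$$\hat\tau(\psi)=\inf\big\{\Phi(c):\ c\in\mathbb R^k,\ 1-c_1\ge\psi,\ \langle\lambda,c\rangle\ge\hat V(\lambda)\ \text{for all }\lambda\in\Lambda\big\}.$$

The lower and upper confidence limits are

$$l(\psi)=\hat\tau(\psi-\varepsilon)-2\varepsilon,\qquad u(\psi)=\hat\tau(\psi+2\varepsilon)+4\varepsilon.$$

**Corollary 3.** *On the event (1), for every $\psi$ and every fairness measure $\Phi$,*

$$\tau^*(\psi-3\varepsilon)-6\varepsilon\ \le\ l(\psi)\ \le\ \tau^*(\psi)\ \le\ u(\psi)\ \le\ \tau^*(\psi+3\varepsilon)+6\varepsilon.$$

*Moreover, for every $f\in\mathcal F$, some finite mixture $g$ of the models $\hat f_\lambda$ satisfies $F_i(g)\le F_i(f)+2\varepsilon$ for all $i$.*

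The inner inequalities give coverage, and the outer ones bound the width. Both $\psi$ and $\Phi$ may be chosen after inspecting the data. The accuracy is shifted slightly because no Lipschitz condition is placed on $\tau^*$.

### 3.3 Optimality of the sample size

**Theorem 4.** *Let $d\ge1$ be an integer, $\pi\le1/8$ and $k\ge2/\pi$. Put $v_0=\lfloor\log_2(\pi k)\rfloor$, and let*

$$0<\varepsilon\le\tfrac1{80}\min\{1,\sqrt{d\pi/v_0}\}.$$

*There is a problem satisfying Assumption 1, with at most $k$ groups, that has the following property. Any procedure achieving (1) with probability at least $0.99$, for every $P$ under which all groups have probability at least $\pi$, needs*

$$n\ \ge\ c\,\frac{d+v_0+\sqrt{dv_0/\pi}}{\pi\varepsilon^2}.$$

*Here $c>0$ is universal.*

Since $v\le v_0+O(\log(1/\pi))$, this matches Theorem 1 up to logarithms.

## 4 Related works

**Fairness trade-offs.** The question of CIs for $\tau^*$ and the two-step plan come from [1]. Reductions from fair learning to weighted learning appear in [3, 4], with generalization proved by uniform convergence. Other work treats asymptotic inference for a frontier [11], frontiers in regression [12], and estimation of the Bayes frontier from soft labels [13]. Müller, Luo and Barber [14] show that distribution-free lower bounds on the best risk are trivial for sufficiently flexible classes. Theorem 1 complements this by showing that proper learnability always permits informative bounds.

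**Many objectives.** The closest result is due to Súkeník and Lampert [5]. They obtain guarantees for all scalarizations at once, assuming a uniform generalization bound for each objective. Wegel et al. [6] study the simultaneous task with unlabeled data, also through the capacity of the class. Multi-distribution learning [7] targets a single min-max trade-off.

**Learning without uniform convergence.** Shalev-Shwartz et al. [8] ran a learner on a subsample to show that the empirical optimum of one learnable problem converges. Proposition 9 builds on that idea. Feldman [9] and Carmon, Livni and Yehudayoff [10] determined the sample complexity of empirical minimizers for one convex objective. Our lower bound adapts Feldman's loss, which is supported on disjoint spherical caps.

**Techniques.** Our algorithm is a version of the rejection sampling and aggregation method of Zadrozny, Langford and Abe [15]. Learners are used as compressors in [16]. Mutual information bounds on selection bias appear in [17, 18], and are chained in [19]. Lemma 6 combines Maurey's sampling argument with Laplace's estimator; see [20] for related approximations of mixtures. The new step is the repeated retraining on amplified tilts in Proposition 8.

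## 5 Examples

**Takeaway 1: Convex losses need no dependence on the dimension.** For convex $R$-Lipschitz losses on a closed convex subset of the Euclidean unit ball containing the origin, averaged projected stochastic gradient descent has expected excess risk at most $R/\sqrt m$ [21, Chapter 14]. For losses in $[0,1]$ and fixed $R$ and $\pi$, all trade-offs therefore need only $\widetilde O(\log k/\varepsilon^2)$ examples in any dimension. Averaging the parameters removes the randomization.

**Takeaway 2: The base learner's rate is preserved.** For fixed $\pi$, a distribution-free proper learner with rate $O(m^{-\gamma})$, $\gamma\le1/2$, gives

$$\sup_\lambda\Delta_\lambda(\hat f_\lambda)=\widetilde O\big(n^{-\gamma}+\sqrt{v/n}\big).$$

This holds whatever the reason the learner generalizes, and whether or not the loss is convex.

**Takeaway 3: Rarity costs more than number.** The number of groups enters logarithmically. Their minimum probability can enter as $\pi^{-3/2}$, which exceeds the $\pi^{-1}$ needed just to observe their members.

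## 6 Discussion and Limitations

Proper learnability of one model is enough to learn and certify all group trade-offs. Some restriction like properness is needed for certification. Let $\mathcal H$ consist of the $N$-element subsets of $[2N]$, with loss $\mathbf 1\{z\notin h\}$. The improper output $[2N]$ always has zero loss. Yet the optimal risk in $\mathcal H$ is $1/2$ under the uniform distribution on $[2N]$, and $0$ under the uniform distribution on a random half. These cases are indistinguishable until an example repeats.

**Limitations.**

- The CIs require a valid value of $d$. Such guarantees are generally unavailable for deep networks.
- For unrestricted binary classification with zero-one loss, learnability already implies uniform convergence. The new cases are those where this implication fails.
- The results concern data rather than computation. Drawing a model from $\hat f_\lambda$ takes one run of $\mathcal A$.
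- Corollary 3 shows that a dominating mixture exists for each feasible target, but does not select it.
- The constants are explicit but large, and we do not know whether the factor $\log(2n)$ is needed.

## A Proofs

### A.1 Weights, thinning and information

Put $r_0=0$ and $r_i=\pi\mathbf 1_{G_i}/P(G_i)$, and let $\mathcal R$ be the convex hull of $r_0,\dots,r_k$. Every $\rho\in\mathcal R$ satisfies $0\le\rho\le1$ and $P\rho\le\pi$. For each $\rho$, fix a probability vector $\nu(\rho)$ with $\rho=\sum_i\nu_i(\rho)r_i$. Define

$$U_\mu(\rho)=\inf_{f\in\mathcal F}\mu(\rho f),\qquad\Gamma_\rho(f)=P(\rho f)-U_P(\rho)\ge0.$$

Set

$$a=\log(5/\alpha),\qquad L=a+v,\qquad\kappa=\sqrt{\theta v}+\sqrt{d\pi/\theta}+\sqrt{\pi L},\qquad\delta_m=\frac{48\kappa\log(2m)}{\sqrt m}.$$

All random variables in Sections A.1–A.3 are discrete, and all sample sizes are at most $n$. We write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

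For $p:\mathcal Z\to[0,1]$, the procedure $\mathrm{Train}(\mu,p,M)$ draws $\zeta\sim\mu^M$ and independent bits $e_j\sim\mathrm{Ber}(p(\zeta_j))$. It applies $\mathcal A$ to the points with $e_j=1$. Its output is a function of $(\zeta,e)$.

**Lemma 5.** *The output $f$ of $\mathrm{Train}(\mu,p,M)$ satisfies*

$$\mathbb E\,\mu(pf)\le\inf_{g\in\mathcal F}\mu(pg)+\sqrt{\frac{2d\,\mu p}{M+1}}.$$

*Proof.* We may assume $\mu p>0$. Given their number $N\sim\mathrm{Bin}(M,\mu p)$, the points kept are independent with law proportional to $p\mu$. The expected excess risk under that law is at most $\sqrt{2d/(N+1)}$, including when $N=0$. Multiply by $\mu p$, and use Jensen's inequality and $\mathbb E(N+1)^{-1}\le((M+1)\mu p)^{-1}$. ∎

**Lemma 6.** *Let $X$ and $\zeta\in\mathcal Z^M$ have any joint law. Let $\rho\in\mathcal R$ and $t:\mathcal Z\to[-1,1]$ be functions of $X$. Given $(X,\zeta)$, draw independent bits $e_j$ with means $\rho(\zeta_j)(1+t(\zeta_j))/2$. Then*

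$$I(X;e\mid\zeta)\le2\sqrt{Mv}+\mathbb E\sum_{j=1}^M(\rho t^2)(\zeta_j).$$

*Proof.* Let $K=\lfloor\sqrt{M/v}\rfloor$. Given $(X,\zeta,e)$, draw $B=(i_1,\dots,i_K)$ independently from $\nu(\rho)$. For a fixed $z$, put

$$p=\rho(z)/2,\qquad p'=p(1+t(z)),\qquad\xi_s=r_{i_s}(z)/2,\qquad q_B(z)=\frac{1+\sum_{s\le K}\xi_s}{K+2}.$$

Take one more independent copy $\xi_{K+1}$. By exchangeability, with $0/0=0$,

$$\mathbb E_B\frac{p}{1+\sum_{s\le K}\xi_s}\le\mathbb E\frac{\xi_{K+1}}{\sum_{s\le K+1}\xi_s}\le\frac1{K+1}.$$

The same argument applies to the variables $1-\xi_s$. Hence both $\mathbb E_B[p/q_B]$ and $\mathbb E_B[(1-p)/(1-q_B)]$ are at most $1+1/(K+1)$. Now

$$\mathrm{kl}(p',q_B)=\mathrm{kl}(p',p)+p'\log\frac p{q_B}+(1-p')\log\frac{1-p}{1-q_B}.$$

Also $\mathrm{kl}(p',p)\le pt(z)^2/(1-p)\le(\rho t^2)(z)$. Jensen's inequality gives

$$\mathbb E_B\,\mathrm{kl}(p',q_B)\le(\rho t^2)(z)+\frac1{K+1}.$$

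Finally, $I(X;e\mid\zeta)\le Kv+I(X;e\mid B,\zeta)$. The last term is at most the expected divergence of the law of $e$ given $(X,\zeta,B)$ from $\bigotimes_j\mathrm{Ber}(q_B(\zeta_j))$. Sum over $j$, and use $Kv+M/(K+1)\le2\sqrt{Mv}$. ∎

For a random $S\in\mathcal Z^m$, whose coordinates need not be independent, let $P_S$ be its empirical distribution. Call $S$ *admissible* if $\mathrm{KL}(\mathrm{Law}(S)\|P^m)\le a$. For any random variable $W$, define

$$\mathcal I_S(W)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(S\mid W)\|P^m)=\mathrm{KL}(\mathrm{Law}(S)\|P^m)+I(S;W).$$

**Lemma 7.** *Let $(S,W,\rho)$ have any joint law, with $\rho\in\mathcal R$ and $H:=\mathcal I_S(W)+v<\infty$. Given these variables, draw $i\sim\nu(\rho)$. Let $1+u$ be the density of $\mathbb E[P_S\mid W,i]$ with respect to $P$. Let $\bar u$ be $u$ clipped to $[-\eta,\eta]$, where $0<\eta\le1$. Then*

$$\mathbb E\,P\bar u^2\le3H/m.\tag{2}$$

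*Moreover, if $g:\mathcal Z\to[0,1]$ is generated from $W$ using fresh randomness, then*

$$\big|\mathbb E(P_S-P)(\rho g)-\mathbb E\,P(\bar u\,r_i\,g)\big|\le\frac{3H}{\eta m}.\tag{3}$$

*Proof.* The index $i$ takes $k+1$ values, so $\mathcal I_S(W,i)\le H$. Let $\varphi(x)=(1+x)\log(1+x)-x$. Divergence from a product measure is superadditive over coordinates, and divergence is convex. Therefore $\mathbb E\,P\varphi(u)\le H/m$.

For $x\ge-1$, we have $\varphi(x)\ge x^2/(2+2|x|/3)$, so $\min\{x^2,|x|\}\le3\varphi(x)$. It follows that $\bar u^2\le3\varphi(u)$ and $|u-\bar u|\le3\varphi(u)/\eta$. The first bound proves (2). The second proves (3), because conditioning on $(W,i,g)$ gives

$$\mathbb E(P_S-P)(\rho g)=\mathbb E(P_S-P)(r_ig)=\mathbb E\,P(u\,r_i\,g).\qquad∎$$

### A.2 Retraining on an amplified tilt

**Proposition 8.** *Let $m\ge4L/\pi$. Let $(S,W,\rho)$ have any joint law such that $S\in\mathcal Z^m$ is admissible, $\rho\in\mathcal R$, and*

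$$\mathcal I_S(W)\le a+4\sqrt{\theta mv}.$$

*If $f\in\mathcal F$ is a function of $W$, then*

$$\big|\mathbb E(P_S-P)(\rho f)\big|\le\tfrac12\mathbb E\,\Gamma_\rho(f)+\delta_m.$$

*Proof.* Fix $\sigma\in\{-1,1\}$ and put $b=\sqrt{\theta mv}$. For a random model $g$, define

$$\Psi_\eta(g)=\sigma\,\mathbb E(P_S-P)(\rho g)-\eta\,\mathbb E\,\Gamma_\rho(g).$$

We must show that $\Psi_{1/2}(f)\le\delta_m$. Say that $(W,f)$ is *at level $\eta$* if $f$ is a function of $W$ and

$$H=\mathcal I_S(W)+v\le2L+8\eta b.$$

The given pair is at level $1/2$. From any pair at level $\eta\le1/2$, we construct one at level $\eta/2$, keeping $S$ and $\rho$ unchanged.

*The replacement.* Take $i$ and $\bar u$ from Lemma 7. Define the following functions of $W$:

$$\bar\rho=\mathbb E[r_i\mid W],\qquad t=-\frac{\sigma\,\mathbb E[\bar u\,r_i\mid W]}{\eta\bar\rho},$$

with $t=0$ wherever $\bar\rho=0$. Then $\bar\rho\in\mathcal R$ and $|t|\le1$. With fresh randomness, run

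$$\mathrm{Train}\big(P,\ \bar\rho(1+t)/2,\ M\big),\qquad M=\lfloor\theta\eta^2m\rfloor.$$

Let $f'$ be its output and $W'=(\zeta,e)$.

*The information decreases.* By Cauchy–Schwarz and $r_i\le1$, we have $\bar\rho t^2\le\eta^{-2}\mathbb E[\bar u^2\mid W]$. The draws $\zeta$ are independent of $W$. Data processing, Lemma 6 and (2) therefore give

$$I(S;W')\le I(W;e\mid\zeta)\le2\eta b+3\theta H\le2\eta b+H/4.$$

Consequently,

$$\mathcal I_S(W')+v\le L+2\eta b+H/4\le2L+4\eta b.$$

So $(W',f')$ is at level $\eta/2$.

*The discrepancy is preserved.* For $g\in\{f,f'\}$, conditioning on $(W,g)$ gives

$$\sigma\,\mathbb E\,P(\bar u\,r_i\,g)-\eta\,\mathbb E\,P(\rho g)=-\eta\,\mathbb E\,P\big(\bar\rho(1+t)g\big).$$

Apply (3) to both models. The terms $\mathbb E\,U_P(\rho)$ cancel, leaving

$$\Psi_\eta(f)-\Psi_\eta(f')\le\frac{6H}{\eta m}+\eta\,\mathbb E\,P\big(\bar\rho(1+t)(f'-f)\big).$$

Apply Lemma 5 conditionally on $W$, with comparator $f$. The last term is at most

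$$2\eta\sqrt{2d\pi/(M+1)}\le3\sqrt{d\pi/(\theta m)}.$$

Since $f'\in\mathcal F$, we have $\Gamma_\rho(f')\ge0$, and hence $\Psi_\eta(f')\le\Psi_{\eta/2}(f')$. Thus

$$\Psi_\eta(f)\le\Psi_{\eta/2}(f')+E_\eta,\qquad E_\eta:=\frac{12L}{\eta m}+48\sqrt{\frac{\theta v}m}+3\sqrt{\frac{d\pi}{\theta m}}.\tag{4}$$

*Iteration.* Put $\eta_j=2^{-j-1}$ and $\eta_*=\sqrt{L/(\pi m)}\le1/2$. Let $J$ be the largest index with $\eta_J\ge\eta_*$. After $J$ replacements we reach a model $f_J$ at level $\eta_J$. By (3), $|\bar u|\le\eta_J$ and $Pr_i\le\pi$,

$$\Psi_{\eta_J}(f_J)\le\eta_J\pi+E_{\eta_J}.$$

We have $\eta_J\le2\eta_*$, $\sum_{j\le J}\eta_j^{-1}\le2/\eta_*$ and $J+1\le\log(2m)$. Summing (4) gives

$$\Psi_{1/2}(f)\le26\sqrt{\frac{\pi L}m}+\log(2m)\left(48\sqrt{\frac{\theta v}m}+3\sqrt{\frac{d\pi}{\theta m}}\right)\le\delta_m.\qquad∎$$

### A.3 Proof of Theorem 1

For $S\in\mathcal Z^m$, let $f_{S,\rho}$ be the mean output of $\mathrm{Train}(P_S,\rho/2,\lfloor\theta m\rfloor)$.

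**Proposition 9.** *Let $m\ge8L/\pi$. For every joint law of an admissible $S\in\mathcal Z^m$ and $\rho\in\mathcal R$,*

$$\mathbb E[U_{P_S}(\rho)-U_P(\rho)]\le2\delta_m,\tag{5}$$

$$\mathbb E[U_P(\rho)-U_{P_S}(\rho)]\le7\delta_m,\tag{6}$$

$$\mathbb E\,\Gamma_\rho(f_{S,\rho})\le36\delta_m.\tag{7}$$

*Proof.* Put $M=\lfloor\theta m\rfloor$.

*Training on the population.* Let $f$ be the output of $\mathrm{Train}(P,\rho/2,M)$, and let $W=(\zeta,e)$. Lemma 6, with $X=(S,\rho)$ and $t=0$, gives $\mathcal I_S(W)\le a+2\sqrt{\theta mv}$. Lemma 5 gives $\mathbb E\,\Gamma_\rho(f)\le2\sqrt{d\pi/(\theta m)}$. By Proposition 8,

$$\mathbb E\,U_{P_S}(\rho)\le\mathbb E\,P_S(\rho f)\le\mathbb E\,U_P(\rho)+\tfrac32\mathbb E\,\Gamma_\rho(f)+\delta_m.$$

This proves (5).

*Training on the sample.* Now let $f$ be the output of $\mathrm{Train}(P_S,\rho/2,M)$. Implement it by drawing $M$ uniform positions in $[m]$, independently of $(S,\rho)$.

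Equation (3), with constant $W$, $g=1$ and $\eta=1$, gives $\mathbb E\,P_S\rho\le2\pi+3L/m\le3\pi$. By Lemma 5 and Jensen's inequality,

$$\mathbb E\,P_S(\rho f)\le\mathbb E\,U_{P_S}(\rho)+\delta_m.\tag{8}$$

Extend the drawn positions, by a fixed rule, to a set of size $m_1=\lfloor m/2\rfloor$. Let $S_1$ be the examples at these positions. Let $S_2$ be the other $m_2=\lceil m/2\rceil$ examples, and let $W_0$ consist of the drawn positions and $S_1$.

Apply the chain rule for divergence with the positions fixed, and then average over positions. This shows that $S_1$ and $S_2$ are admissible, and that $\mathcal I_{S_2}(W_0)\le a$. Lemma 6, applied conditionally on $W_0$, gives

$$\mathcal I_{S_2}(W_0,e)\le a+2\sqrt{\theta mv}\le a+4\sqrt{\theta m_2v}.$$

The model $f$ is a function of $(W_0,e)$. So Proposition 8 yields

$$\mathbb E\,P_{S_2}(\rho f)\ge\mathbb E\,U_P(\rho)+\tfrac12\mathbb E\,\Gamma_\rho(f)-\delta_{m_2}.$$

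On the other half, $P_{S_1}(\rho f)\ge U_{P_{S_1}}(\rho)$ because $f\in\mathcal F$.

*The recursion.* Let $\Omega(j)$ be the supremum of $j\,\mathbb E[U_P(\rho)-U_{P_S}(\rho)]$ over all joint laws with $S\in\mathcal Z^j$ admissible. Combine the two preceding bounds with (8), using $mP_S=m_1P_{S_1}+m_2P_{S_2}$ and $m_2\delta_{m_2}\le m\delta_m$. We obtain

$$m\,\mathbb E[U_P(\rho)-U_{P_S}(\rho)]+\frac m4\,\mathbb E\,\Gamma_\rho(f)\le\Omega(m_1)+2m\delta_m.\tag{9}$$

For $1\le j<8L/\pi$, we have $\Omega(j)\le j\pi\le\sqrt{8\pi Lj}\le j\delta_j$. For larger $j$, inequality (9) gives $\Omega(j)\le\Omega(\lfloor j/2\rfloor)+2j\delta_j$.

Since $\lfloor j/2\rfloor\delta_{\lfloor j/2\rfloor}\le j\delta_j/\sqrt2$ and $7/\sqrt2+2<7$, induction gives $\Omega(j)\le7j\delta_j$. This proves (6), and bounds the right side of (9) by $7m\delta_m$. Together with (5), it gives $\mathbb E\,\Gamma_\rho(f)\le36\delta_m$. This is (7), because $\Gamma_\rho$ is affine. ∎

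*Proof of Theorem 1.* We prove (1) with

$$\varepsilon=\frac{3500\,\kappa\log(2n)}{\pi\sqrt n}.$$

This is at most the stated bound, since $\theta v\le\sqrt{d\pi v}$ and $d\pi/\theta\le12d\pi+\sqrt{d\pi v}$. If $n<12L/\pi$, then $\varepsilon\ge1$ and there is nothing to prove. Assume otherwise, and let $S\sim P^n$.

Consider any one of (5)–(7), with the expectation removed. Suppose the event that some $\rho\in\mathcal R$ violates it had probability at least $\alpha/5$. Conditioned on that event, $S$ is admissible. Choosing a violating $\rho$ as a function of $S$ then contradicts Proposition 9. Hence, with probability at least $1-3\alpha/5$,

$$|U_{\hat P}(\rho)-U_P(\rho)|\le7\delta_n,\qquad\Gamma_\rho(f_{S,\rho})\le36\delta_n\qquad\text{for all }\rho\in\mathcal R.\tag{10}$$

By the multiplicative Chernoff bound, with probability at least $1-2\alpha/5$, all groups satisfy

$$|\hat P(G_i)/P(G_i)-1|\le\gamma:=\sqrt{3L/(\pi n)}\le1/2.$$

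On both events, define

$$\rho_\lambda=\sum_i\lambda_i\frac{P(G_i)}{2\hat P(G_i)}\,r_i\in\mathcal R.$$

Then $\hat f_\lambda=f_{S,\rho_\lambda}$ and $\hat V(\lambda)=\frac2\pi\hat P(\rho_\lambda\hat f_\lambda)$. Also, $|\frac2\pi P(\rho_\lambda f)-F_\lambda(f)|\le2\gamma$ for every $f\in\mathcal F$. Since $\hat P\rho_\lambda=\pi/2$, Lemma 5 gives

$$0\le\hat P(\rho_\lambda\hat f_\lambda)-U_{\hat P}(\rho_\lambda)\le\delta_n.$$

With (10), we conclude that

$$\Delta_\lambda(\hat f_\lambda)\le72\delta_n/\pi+4\gamma\le\varepsilon,\qquad|\hat V(\lambda)-V(\lambda)|\le16\delta_n/\pi+2\gamma\le\varepsilon.\qquad∎$$

### A.4 Proofs of the corollaries

*Proof of Corollary 2.* Use the first $n$ examples to choose one representative group for each membership pattern on them. By Sauer's lemma, there are at most $(n+1)^D$ representatives.

Symmetric differences of groups form a class of VC dimension $O(D)$. By the $\varepsilon$-net theorem [22], with probability at least $1-\alpha/2$, every such difference that misses these examples has probability at most

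$$\xi=O\big((D\log(2n)+\log(2/\alpha))/n\big).$$

Replacing a group by its representative then changes every conditional risk by at most $\xi/\pi$. Apply Theorem 1 to the representatives on the other $n$ examples, at level $\alpha/2$. The extra error is $O(\xi/\pi)=O(\varepsilon^2)$, which is absorbed when $\varepsilon\le1$. The case $\varepsilon>1$ is trivial. ∎

*Proof of Corollary 3.* We use the following fact. Let $\mathcal K\subseteq[0,1]^k$ be nonempty and convex, and suppose that

$$\inf_{x\in\mathcal K}\langle\lambda,x\rangle\le\langle\lambda,c\rangle+\varepsilon\qquad\text{for all }\lambda\in\Lambda.$$

Then some $x\in\mathcal K$ satisfies $x\le c+2\varepsilon\mathbf 1$. This follows from the minimax theorem applied to the closure of $\mathcal K$.

If $f$ is feasible for $\tau^*(\psi)$, then $F(f)+\varepsilon\mathbf 1$ is feasible for $\hat\tau(\psi-\varepsilon)$. Hence $l(\psi)\le\tau^*(\psi)$.

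If $c$ is feasible for $\hat\tau(\psi+2\varepsilon)$, apply the fact to $\mathcal K=F(\mathcal F)$. It gives a model with $F(f)\le c+2\varepsilon\mathbf 1$, so $\tau^*(\psi)\le u(\psi)$.

The outer inequalities follow by applying the upper bound at $\psi-3\varepsilon$ and the lower bound at $\psi+3\varepsilon$. For the last claim, take $c=F(f)$ and $\mathcal K=\mathrm{conv}\{F(\hat f_\lambda):\lambda\in\Lambda\}$. ∎

### A.5 Proof of Theorem 4

We use the Bretagnolle–Huber inequality [23, Chapter 2]: under a uniform prior on two laws at divergence $K$, every test errs with probability at least $e^{-K}/4$. It suffices to prove each of the three terms separately, and then take the problem corresponding to the largest.

**The terms $d$ and $v_0$.** These follow from Assouad's argument. Fix $D\ge1$, put $\delta=10\varepsilon$, and choose $g^*:[D]\to\{0,1\}$ uniformly. With probability $1-2\pi$, an example is a dummy point of loss zero. Otherwise it is $(x,y)$, where $x$ is uniform on $[D]$ and $y=g^*(x)$ with probability $1/2+\delta$.

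Changing one value of $g^*$ gives sample laws at divergence at most $44\pi n\delta^2/D$. If this is at most $\log2$, every randomized estimate of $g^*$ is wrong on an expected fraction at least $1/8$ of $[D]$.

The excess error on non-dummy points is $2\delta$ times that fraction. So excess error at most $2\varepsilon$ with probability $0.99$ would make the expected fraction at most $0.11$. Such an estimate therefore needs $n\ge cD/(\pi\varepsilon^2)$.

For the term $d$, take $D=d$. Let $\mathcal H$ contain all labelings, with zero-one loss, and use the single group of non-dummy points. On any distribution, majority vote at each $x$ has expected excess risk at most $\sum_x\sqrt{\Pr(x)/m}\le\sqrt{d/m}$. So Assumption 1 holds, and the model in (1) is the required estimate.

For the term $v_0$, take $D=v_0$, and attach an independent uniform bit $b$ to each non-dummy point. Use a single model, with loss $\mathbf 1\{y\ne b\}$. For each labeling $g$, use the group $\{b=g(x)\}$. It has probability $\pi$, and its risk is the error of $g$. Minimizing $\hat V$ over these groups gives the required estimate.

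**The term $\sqrt{dv_0/\pi}$.** Put $q=\lfloor1/(4\pi)\rfloor$ and $N=qv_0$, so that $v_0/(8\pi)\le N\le v_0/(4\pi)$. If $d>N$, this term is at most $\sqrt8\,d$. So assume $d\le N$.

*The learning problem.* A greedy choice and Hoeffding's inequality give a set $\mathcal C\subseteq\{-1,1\}^N$ with $|\mathcal C|\ge e^{N/8}$ and pairwise inner products at most $N/2$. Let

$$\mathcal H=\{w\in\mathbb R^N:\|w\|_2\le1,\ \|w\|_\infty\le d^{-1/2}\},\qquad t_x(w)=\langle x,w\rangle/\sqrt N.$$

There are two kinds of examples.

- A pair $(j,b)\in[N]\times\{-1,1\}$ has loss $(1-b\sqrt d\,w_j)/2$.
- A vector $z\in\{0,1\}^{\mathcal C}$ has loss $\max_{x\in\mathcal C}z_x\,(t_x(w)-7/8)_+$.

These losses lie in $[0,1]$ and are convex and $\sqrt d$-Lipschitz. Assumption 1 holds by the stochastic gradient bound quoted in Section 5.

*The groups and distribution.* The vectors form one group of probability $\pi$. Within it, the coordinates $z_x$ are independent with means $p_x\in\{s-\delta,s+\delta\}$, where

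$$s=\tfrac12\sqrt{d/N}\le\tfrac12,\qquad\delta=40\varepsilon\le s/2.$$

The remaining probability is uniform on the pairs. Split $[N]$ into $q$ blocks of size $v_0$. For each block and each sign pattern on it, the pairs matching that pattern form a group. Each such group has probability $(1-\pi)/(2q)\ge\pi$. There are $q2^{v_0}+1\le k$ groups in total.

*Each trade-off reveals one mean.* For $x\in\mathcal C$, let $\lambda^x$ put weight $1/2$ on the vectors, and weight $1/(2q)$ on the group matching $x$ in each block. Writing $t=t_x(w)\le1$, we have

$$2F_{\lambda^x}(w)\ge\tfrac12-st+p_x(t-7/8)_+.$$

For $t\in[0,1]$, equality holds at $w=tx/\sqrt N\in\mathcal H$, since there $t_y(w)\le1/2$ for all $y\ne x$ in $\mathcal C$. Therefore

$$2V(\lambda^x)=\frac12-\frac{7s}8-\frac\delta8\,\mathbf 1\{p_x=s-\delta\}.$$

The two possible values of $V(\lambda^x)$ differ by $\delta/16>2\varepsilon$. So (1) determines every $p_x$.

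*Recovering all means is costly.* Choose the $p_x$ independently and uniformly from their two values. Let $m$ be the number of vectors observed. By Markov's inequality, $m\le2\pi n$ with probability at least $1/2$. Given $m$, the coordinates are independent testing problems, each with divergence

$$m\,\mathrm{kl}(s+\delta,s-\delta)\le16m\delta^2/s.$$

Suppose $32\pi n\delta^2/s\le N/8$. Whenever $m\le2\pi n$, the probability of recovering every $p_x$ is then at most

$$\left(1-\frac1{4|\mathcal C|}\right)^{|\mathcal C|}\le e^{-1/4}.$$

The overall failure probability is at least $(1-e^{-1/4})/2>0.01$, a contradiction. Hence

$$n>\frac{sN}{256\pi\delta^2}\ge c\,\frac{\sqrt{dv_0/\pi}}{\pi\varepsilon^2}.\qquad∎$$
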